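# Exact Round Limits for Federated Multi-Task Learning with Learned Task Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated multi-task learning fits one model per device together with a matrix of task relationships, over a network in which devices miss rounds. We determine exactly the best worst-case objective value that can be reached in a given number of rounds. The result assumes arbitrary convex losses in high dimension, accessed through local oracles, and a participation schedule fixed in advance. It covers convex and nonconvex regularizers that are quadratic in the models for each relationship matrix. The optimal value is that of a finite matrix game. One proximal solve per response approaches it when the Gram matrix of the target models is known, and finitely many solves per response do so otherwise. For learned task covariance with $m$ tasks, no ridge term and nonnegative losses, the best approximation ratio after $H$ full rounds is $\min_{0<\theta\le\pi/4H}(1+(m-1)\sin^2\theta)/\sin^2(2H\theta)$. If $g$ equal groups of devices respond in turn, ratio $1+\epsilon$ takes $\Theta((\sqrt{mg}+g\log g)/\sqrt\epsilon)$ rounds.

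## 1 Introduction

Devices in a federated network hold different data, so a separate model for each is often preferable to a shared one. Smith, Chiang, Sanjabi and Talwalkar [1] train such models jointly by minimizing

$$P(W,\Omega)=\sum_{t=1}^m f_t(w_t)+\mathcal R(W,\Omega). \tag{1}$$

Here $W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}$, $f_t$ is the loss on node $t$, and $\Omega$ describes how the tasks are related. Their method, MOCHA, alternates between $W$ and $\Omega$, and they bound the number of rounds needed for the $W$ step. Two features of (1) make it hard to say how much better any method could do.

1. **Learned relationships.** The matrix $\Omega$ depends on the data. It may be nearly singular at the optimum, and (1) may be nonconvex. Bounds for a fixed quadratic coupling therefore leave the cost of the whole problem open.

2. **Dropped nodes.** The value of a response depends on which other responses came before it. Counting participants does not capture this.

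In this work we account for both features with a single formula, and we prove that it is both a lower bound and an upper bound.

### 1.1 Contributions

First, we prove a lower bound for every regularizer in a broad family and every fixed schedule of dropped nodes. It holds for randomized methods with messages of any size and any fixed number of local oracle calls. Second, we construct a method that matches the bound to within any $\epsilon>0$, with no loss in constants. Third, we evaluate the bound for nonnegative losses when no node drops. This gives the approximation ratio up to a constant factor for every squared norm in the family, the exact ratio for learned task covariance without a ridge term, and the round complexity of nonconvex Schatten regularizers. Finally, we show that when a fraction $1/g$ of the nodes respond in rotation, learning the covariance slows down by a factor of only $\Theta(\sqrt g)$, as long as $g\le m/\log^2 m$.

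## 2 Related Work

**Distributed Multi-Task Learning.** MOCHA and the method of Liu, Pan and Ho [3] build on CoCoA [2], and their rates concern a fixed $\Omega$. Ma et al. [4] accelerate CoCoA to a rate of $O(1/H^2)$. Wang, Kolar and Srebro [5] give upper bounds for trace-norm multi-task learning with smooth losses, and Wang et al. [6] give accelerated methods for a known task graph.

**Lower Bounds on Communication.** Arjevani and Shamir [7] bound the rounds needed to learn a single model. The closest multi-task result is that of Hanzely et al. [8]. For the mean regularizer with weight $\lambda$ and $L$-smooth, $\mu$-strongly convex losses, they show that span methods need $\Omega(\sqrt{\min(L,\lambda)/\mu}\,\log(1/\epsilon))$ rounds, and they give matching algorithms. Sadiev et al. [9] treat decentralized networks. These bounds concern a fixed coupling and full participation, and they do not give exact constants. We borrow from [7] the idea of revealing one link of a chain per round. Hiding the chain by a random rotation and flat regions follows Woodworth and Srebro [10] and Woodworth et al. [11].

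**Exact Complexity.** Semidefinite programs over Gram matrices have produced exactly optimal methods and lower bounds on a single machine [12, 13, 14, 15]. We follow that approach in spirit. Our method is built by positive definite completion [16], which plays the role that Arveson's distance formula [17] plays in causal control. The logarithm in Section 5.3 comes from triangular truncation [18], in the form computed by Mathias [19]. The angle argument behind Theorem 5 resembles the proof that Grover's search is optimal [20].

## 3 A Game for Federated Multi-Task Learning

### 3.1 General Setup

Each $f_t:\mathbb R^d\to\mathbb R$ is convex, and $F(W)=\sum_t f_t(w_t)$.

**Assumption 1.** For $\Omega$ in some set $\mathcal Q$,
$$\mathcal R(W,\Omega)=\operatorname{tr}(WK(\Omega)W^T)+\chi(\Omega),\qquad K(\Omega)\succeq0,$$
where $K$ and $\chi$ do not depend on $d$. The function $\psi(S)=\inf_{\Omega\in\mathcal Q}\{\langle K(\Omega),S\rangle+\chi(\Omega)\}$ is finite and continuous on the $m\times m$ positive semidefinite matrices.

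The function $\psi$ is concave and increasing in the semidefinite order. We write $P(W)=\inf_\Omega P(W,\Omega)=F(W)+\psi(W^TW)$. This need not be convex in $W$. Besides any fixed quadratic coupling, Assumption 1 covers the following formulations from [1, Appendix B], stated without their leading constants.

- **Task covariance** [21], which is used in the experiments of [1]. Here $K=\sigma^{-2}I+\Omega^{-1}$ and $\chi=0$, over $\Omega\succ0$ with $\operatorname{tr}\Omega=1$. Then $\psi(W^TW)=\sigma^{-2}\|W\|_F^2+\|W\|_*^2$, where $\|\cdot\|_*$ is the trace norm. We allow $\sigma=\infty$.
- **Clusters** [22]. Here $K=(\eta I+\Omega)^{-1}$ with $\eta>0$ and $\chi=0$, over $0\preceq\Omega\preceq I$ with $\operatorname{tr}\Omega=k$.
- **Graphical models** [23], without the optional $\ell_1$ penalty on $W$. Here $K=\sigma^{-2}I+\Omega$ and $\chi=-\nu\log\det\Omega+\lambda\|\Omega\|_1$, over $\Omega\succ0$. We hold $\nu,\lambda>0$ fixed, whereas [1] sets $\nu=d$.

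### 3.2 Federated Methods

A *schedule* is a sequence of sets $\mathcal N_1,\dots,\mathcal N_H\subseteq[m]$ of active nodes, in which each node appears at least once. It is *reliable* if every $\mathcal N_h$ equals $[m]$.

**Definition 1 (Federated Method).** In round $h$ the server sends arbitrary messages to the nodes in $\mathcal N_h$. Each of them makes at most $Q$ adaptive calls to its own oracle and returns an arbitrary message. A call specifies either a point $w$, or a strongly convex $\varphi:\mathbb R^d\to\mathbb R$, in which case $w=\arg\min(f_t+\varphi)$. The answer consists of $w$, $f_t(w)$ and $\partial f_t(w)$. After round $H$ the server outputs $(\hat W,\hat\Omega)$. The method may be randomized, and it knows $\mathcal R$ and the schedule. The budget $Q$ is any number independent of $d$.

MOCHA's local subproblem is the dual of one call with quadratic $\varphi$. With exact local solves, MOCHA is therefore a federated method, under any rule for updating $\Omega$ and any form of momentum.

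### 3.3 Chains and Profiles

**Definition 2 (The Game).** A *chain* for $S\succeq0$ is a sequence of pairs $(A_h,B_h)_{h=1}^H$ of equally sized matrices with $m$ columns such that
$$\operatorname{diag}(A_h^TB_h)=0\ \text{ for all }h,\qquad \sum_h(A_h+B_h)^T(A_h+B_h)=S .$$
A *profile* is a sequence of diagonal matrices $I=C_0\succeq C_1\succeq\dots\succeq C_H=0$ with $(C_h)_{tt}=(C_{h-1})_{tt}$ whenever $t\notin\mathcal N_h$. The *value* is
$$V(S)=\max_{\text{chains for }S}\ \min_{\text{profiles}}\ \psi(T),\qquad T=\sum_{h=1}^H(A_hC_{h-1}+B_hC_h)^T(A_hC_{h-1}+B_hC_h). \tag{2}$$

A chain splits a set of target models into $H$ orthogonal levels. In round $h$, an active node can find its column of $A_h$, but cannot yet use its column of $B_h$. A profile says how each node averages its responses: the response of round $h$ receives weight $(C_{h-1}-C_h)_{tt}$. The schedule enters (2) only by fixing when a profile may decrease.

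Algorithm 1 is the method that we derive from this game.

> **Algorithm 1: Proximal method tuned to $S$**
>
> 1. **Input** (computed offline in Appendix C): numbers $\lambda_t^h,D_t^h>0$, linear rules for the points $y_t^h$, and finitely many pairs $(C^j,\Omega_j)$ of a profile and a relationship matrix.
> 2. **for** $h=1,\dots,H$, and all $t\in\mathcal N_h$ in parallel:
>    - the server sends $y_t^h$, a fixed linear combination of earlier responses;
>    - the node returns $w_t^h=\arg\min_w\{\lambda_t^hf_t(w)+D_t^h\|w-y_t^h\|^2\}$ and $f_t(w_t^h)$.
> 3. For each $j$, let $\bar W_j$ have columns $\sum_h(C^j_{h-1}-C^j_h)_{tt}\,w_t^h$, and set
> $$\hat P_j=\sum_{t,h}(C^j_{h-1}-C^j_h)_{tt}\,f_t(w_t^h)+\mathcal R(\bar W_j,\Omega_j).$$
> 4. **return** the pair $(\bar W_j,\Omega_j)$ with the least $\hat P_j$.

### 3.4 Scope of the Model

We count rounds only. As in [8, 10, 11], a node reaches its loss through an oracle, so it cannot simply upload its data. We impose no bound on the smoothness of the losses, and faster rates are possible under such a bound.

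The schedule is known to the method, and the hard instance may depend on it. Our results therefore do not determine the cost of independent random dropouts.

When $S$ is unknown, our upper bounds run several copies of Algorithm 1 in parallel. Their number is independent of $d$ and of the data, but we give no polynomial bound on it. These upper bounds show that the lower bounds cannot be raised within Definition 1, and we do not propose them for deployment.

## 4 Minimax Analysis

Throughout this section we fix a schedule and a regularizer satisfying Assumption 1. We begin with the lower bound.

**Theorem 1.** *Let $S\succeq0$ and $\epsilon>0$. There is a $d_1$ such that the following holds for every federated method with budget $Q$ and every $d\ge d_1(1+\log Q)$. There are nonnegative convex losses on $\mathbb R^d$ and a matrix $U$ with $U^TU=S$ and $F(U)\le\epsilon$, for which*
$$P(\hat W,\hat\Omega)\ge V(S)-\epsilon\quad\text{with probability at least }1-\epsilon .$$

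The next theorem shows that one deterministic call per response matches this.

**Theorem 2.** *Let $S\succeq0$ and $\epsilon>0$. There are a symmetric matrix $\Gamma$ and a number $\chi_0$ with $\chi_0+\langle\Gamma,S\rangle<V(S)+\epsilon$, and inputs to Algorithm 1, such that for all $d$, all convex losses and all $U\in\mathbb R^{d\times m}$,*
$$P(\hat W,\hat\Omega)\le\min_j\hat P_j\le F(U)+\chi_0+\langle\Gamma,U^TU\rangle .$$
*If $\chi=0$, then $\chi_0=0$.*

Thus $V(S)-\psi(S)$ is the minimax excess objective against models with Gram matrix $S$. Once $S$ is given, randomization, longer messages and further local calls do not reduce it. Parallel runs remove the need to know $S$.

**Corollary 3.** *(a) Let $\mathcal S$ be a compact set of positive semidefinite matrices. Consider the supremum of $\mathbb EP(\hat W,\hat\Omega)-P(U)$ over all $d$, all convex losses and all $U$ with $U^TU\in\mathcal S$. Its infimum over federated methods is $\sup_{S\in\mathcal S}[V(S)-\psi(S)]$.*

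*(b) Suppose that $\chi=0$ and that $\psi(S)>0$ for $S\neq0$. Let $\rho$ be the infimum of the factors $a$ for which some federated method guarantees $\mathbb EP(\hat W,\hat\Omega)\le a\inf P$ for all $d$ and all nonnegative convex losses. Then $\rho=\sup_{S\ne0}V(S)/\psi(S)$.*

The proofs are in Appendices B and C.

**Remark 1.** The losses in [1] are finite sums $\sum_i\ell(w^Tx_i,y_i)$. Theorem 1 also holds, for large $d$, with losses of this form and $\ell(z,y)=(z-y)_+$, under a restriction on the method. All calls must have $\varphi=\|\cdot-y\|^2/2\tau$ with $\|y\|\le Q$ and $\tau\ge1/Q$, and must read only $w$ and $f_t(w)$. See Appendix B.2.

**Remark 2.** The assumptions of [1] allow all nodes to drop together with probability $p<1$, independently in each round. By Markov's inequality, with probability at least $1/2$ at most $\lceil2(1-p)H\rceil$ rounds then take place. Conditioned on this event, Theorem 1 applies with the reliable schedule of that length.

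## 5 Explicit Rates

We now evaluate the optimal approximation ratio $\rho$ of Corollary 3(b). We assume $m\ge2$ and $0<\epsilon\le1$. For $r\ge1$, put
$$\rho_H(r)=\min_{0<\theta\le\pi/4H}\frac{1+(r-1)\sin^2\theta}{\sin^2(2H\theta)}\ \le\ 1+\frac{\pi^2(r-1)}{16H^2}.$$
As $H\to\infty$ with $r>1$ fixed, the minimizer must satisfy $\sin(2H\theta)\to1$. Hence $\rho_H(r)-1\sim\pi^2(r-1)/16H^2$. The proofs for this section are in Appendix D.

### 5.1 Convex Regularizers

**Theorem 4.** *Suppose that $\chi=0$ and that $\|W\|=\psi(W^TW)^{1/2}$ is a norm for every $d$. Let $\Lambda$ be the supremum of $\|Y\|/\|Z\|$ over nonzero $Y,Z$ whose corresponding columns have equal Euclidean lengths. On the reliable schedule,*
$$\max\{1,\Lambda^2/4H^2\}\le\rho\le\rho_H(\Lambda^2).$$

Hence $\rho=\Theta(1+\Lambda^2/H^2)$. In a single round the nodes work without hearing from one another, and the ratio is $\Theta(\Lambda^2)$. Reaching a constant ratio takes $\Theta(\Lambda)$ rounds, which is the square root of what a single round loses.

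For learned covariance the upper bound is exact. For clusters it becomes exact as $\eta\to0$.

**Theorem 5.** *On the reliable schedule, the task covariance regularizer with $\sigma=\infty$ has $\rho=\rho_H(m)$. If $r=m/k\ge2$ is an integer, the cluster regularizer has*
$$\frac{1+\eta}{1+r\eta}\,\rho_H(r)\le\rho\le\rho_H(r).$$

In the first case, one round gives ratio $(1+\sqrt m)^2/4$. Ratio $1+\epsilon$ takes $(\pi/4+o(1))\sqrt{(m-1)/\epsilon}$ rounds as $\epsilon\to0$.

### 5.2 Nonconvex Regularizers

Let $0<p\le1$ and $\alpha=p/(2-p)$. Take $K=\Omega^{-1}$ and $\chi=0$, over $\Omega\succ0$ with $\operatorname{tr}\Omega^\alpha=1$. By Hölder's inequality, $\psi(W^TW)=\|W\|_p^2$, the squared Schatten quasi-norm. It is nonconvex for $p<1$.

**Theorem 6.** *For this regularizer on the reliable schedule,*
$$\big(1+(m-1)(8H^2)^{-\alpha}\big)^{1/\alpha}\le\rho\le\big(1+m(\pi/4H)^{2\alpha}\big)^{1/\alpha}.$$
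*Coming within a factor $1+\epsilon$ of the global minimum therefore takes $\Theta_p((m/\epsilon)^{1/p-1/2})$ rounds.*

### 5.3 The Cost of Dropped Nodes

In the *rotating schedule*, the nodes form $g$ groups of size $m/g$. The groups are active one at a time, in a fixed cyclic order, for $n$ sweeps. Thus $H=gn$, and $g=1$ gives the reliable schedule.

**Theorem 7.** *For the task covariance regularizer with $1\le\sigma\le\infty$ on the rotating schedule,*
$$\rho=1+\Theta\!\left(\frac{m/g+\log^2g}{n^2}\right),$$
*with absolute constants. Ratio $1+\epsilon$ therefore takes $\Theta((\sqrt{mg}+g\log g)/\sqrt\epsilon)$ rounds.*

If instead all nodes respond together once every $g$ rounds, the participation rate is the same, but the cost is $\Theta(g\sqrt{m/\epsilon})$. The difference is already large with one response per node. The best ratio is $\Theta(m)$ when the responses are simultaneous and $\Theta(\log^2m)$ when they arrive one after another.

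## 6 Discussion

The game (2) gives the limit on improving MOCHA's round count over arbitrary convex losses, in the oracle model and for a fixed schedule. Two questions remain open. One is how many calls per response are needed to attain Corollary 3 when $S$ is unknown. The other is whether an exact formula exists when the schedule is drawn at random after the losses are fixed.

## A Preliminaries

**Notation.** Let $n_t(h)$ count the rounds among $1,\dots,h$ in which node $t$ is active, and let $n_t=n_t(H)$. A profile is the same as a choice of numbers $1=c_{t,0}\ge\dots\ge c_{t,n_t}=0$ for each node, through $(C_h)_{tt}=c_{t,n_t(h)}$. The columns of $A_h$ and $B_h$ are $a_t^h$ and $b_t^h$.

A chain enters (2) only through the Gram matrices $G_h=[A_h\ B_h]^T[A_h\ B_h]$, and $T$ is linear in $G=(G_h)_h$. Since $\sum_h\operatorname{tr}G_h=\operatorname{tr}S$, the chains for $S$ give a compact convex set $\mathcal G(S)$. Each of its elements is realized with $2m$ rows per level.

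We have $T_{tt}\le S_{tt}$, because $a_t^h\perp b_t^h$ and profile entries lie in $[0,1]$. The chain with $A_1=S^{1/2}$ and all other matrices zero shows that $V(S)\ge\psi(S)$.

Besides the minimax theorem [24] and semidefinite duality, we use three standard facts.

**(F1)** Give each index $v$ of a real symmetric matrix a nonempty interval $I_v\subseteq[H]$. Suppose that for every $h$ the principal submatrix on $\{v:h\in I_v\}$ is positive definite. Then the entries indexed by pairs of disjoint intervals can be changed symmetrically so that the whole matrix is positive definite. This follows from [16], since interval graphs are chordal and pairwise intersecting intervals share a point.

**(F2)** If $e$ is uniform on the unit sphere of a $k$-dimensional subspace and $w\neq0$ is fixed, then $\Pr(|\langle e,w\rangle|\ge s\|w\|)\le2e^{-ks^2/2}$.

**(F3)** The trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks. For $p\le1$, $\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p$ [25].

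## B The Lower Bound

Fix a chain attaining $V(S)$, with $2m$ rows per level. Fix parameters $\zeta\in(0,1)$ and $\xi,L>0$. Write $\mathbb R^{d_0}=\mathcal L_1\oplus\dots\oplus\mathcal L_{H+1}$, where $a_t^h,b_t^h\in\mathcal L_h$ and $\mathcal L_{H+1}$ contains the columns $s_t$ of $S^{1/2}$. For $0\le i\le n_t$, put
$$x_{t,i}=\sqrt{1-\zeta^2}\Big(\sum_{h:\,n_t(h-1)=i}a_t^h+\sum_{h:\,n_t(h)=i}b_t^h\Big)+\zeta\,\mathbf 1[i=n_t]\,s_t .$$

For fixed $t$ these vectors are orthogonal. Indeed, two of them share a level $h$ only if $t\in\mathcal N_h$, and their components there are multiples of $a_t^h$ and $b_t^h$.

Let $O:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry, and let $u_t=\sum_iOx_{t,i}$. Then $U^TU=S$.

For $1\le k\le n_t+1$, let $\mathcal C_t^k$ be the set of sequences $1=c_0\ge\dots\ge c_{n_t}\ge0$ with $c_i=0$ for $i\ge k$. Define
$$f_t^k(w)=\max\Big\{\min_{c\in\mathcal C_t^k}\Big[\frac L2\Big\|w-\sum_ic_iOx_{t,i}\Big\|^2+\xi\sum_{i\ge1}c_i\|x_{t,i}\|^2\Big],\ \ 2L(\|w\|^2-S_{tt})\Big\}.$$
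The hard loss is $f_t=f_t^{n_t+1}$. It is convex and nonnegative, and $F(U)\le\xi\operatorname{tr}S$. The truncation $f_t^k$ depends on $O$ only through $Ox_{t,0},\dots,Ox_{t,k-1}$.

The following lemma says when the oracle cannot tell the two apart.

**Lemma 8.** *The functions $f_t$ and $f_t^k$ agree in a neighborhood of $w$ if either of the following holds:*

1. *$\|w\|^2>3S_{tt}$;*
2. *$L\langle Ox_{t,i},w\rangle<\xi\|x_{t,i}\|^2$ for every $i\ge k$ with $x_{t,i}\ne0$.*

*Proof.* Both conditions are open, so it suffices to compare the values at $w$. The choice $c=(1,0,\dots,0)$ bounds the first branch of either function by $L\|w\|^2+LS_{tt}$. Under condition 1 this is below the second branch.

By orthogonality, the terms of the bracket that involve a given $c_i$ with $i\ge1$ are
$$\tfrac L2c_i^2\|x_{t,i}\|^2+c_i\big(\xi\|x_{t,i}\|^2-L\langle Ox_{t,i},w\rangle\big).$$
Under condition 2 this is nonnegative for $i\ge k$. Setting those $c_i$ to zero keeps $c$ feasible and does not increase the bracket. ∎

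### B.1 Proof of Theorem 1

**The truncated run.** Fix the method's random bits. Consider the run in which node $t\in\mathcal N_h$ is answered in round $h$ from $f_t^k$, where $k=n_t(h)$. The vectors $x_{t,i}$ with $i<k$ lie in
$$\mathcal E_{t,h}=\mathcal L_1\oplus\dots\oplus\mathcal L_{h-1}\oplus\operatorname{span}(a_t^h).$$
By induction on $h$, everything before round $h$ depends only on the restriction of $O$ to the first $h-1$ levels. Everything node $t$ sees during round $h$ then depends only on the restriction of $O$ to $\mathcal E_{t,h}$.

For $i\ge k$, the vector $x_{t,i}$ has no component in the first $h-1$ levels. Its component in $\mathcal L_h$ is a multiple of $b_t^h$. It is therefore orthogonal to $\mathcal E_{t,h}$. Given the restriction of $O$ to $\mathcal E_{t,h}$, its image is uniform on a sphere in a subspace of dimension at least $d-d_0$.

By (F2), each answer point violates both conditions of Lemma 8 with probability at most $2He^{-c(d-d_0)}$, where $c>0$ depends on neither $d$ nor $Q$.

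Likewise, $\hat W$ depends only on the restriction of $O$ to the first $H$ levels. So for each $t$ with $S_{tt}>0$, except with probability exponentially small in $d-d_0$,
$$\|\hat w_t\|>2\sqrt{S_{tt}}\quad\text{or}\quad|\langle Os_t,\hat w_t\rangle|\le\|s_t\|/L. \tag{3}$$

There are at most $mHQ$ calls. For $d\ge d_1(1+\log Q)$ with $d_1$ large, none of these failures occurs, with probability at least $1-\epsilon$. In that case every truncated answer is also the true answer, because a local minimizer of $f_t+\varphi$ is its unique global minimizer. The true run then coincides with the truncated run, and (3) holds.

**The output.** On this event, suppose that $P(\hat W)\le V(S)$, since otherwise we are done. Then $f_t(\hat w_t)\le V(S)-\psi(0)$. Hence $\hat w_t$ is within $\beta=\sqrt{2(V(S)-\psi(0))/L}$ of a point $\sum_ic_{t,i}Ox_{t,i}$ with $c_t\in\mathcal C_t^{n_t+1}$. This point has length at most $\sqrt{S_{tt}}$.

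If $S_{tt}>0$ and $L$ is large, the second case of (3) must hold. It gives
$$c_{t,n_t}\,\zeta\sqrt{S_{tt}}\le\beta+1/L .$$
If $S_{tt}=0$, all the $x_{t,i}$ vanish. In both cases, resetting $c_{t,n_t}$ to zero moves the point by an amount that tends to zero as $L\to\infty$.

The reset coefficients form a profile, and the resulting points have Gram matrix $(1-\zeta^2)T$, with $T$ as in (2). Every profile has $\psi(T)\ge V(S)$, and $\psi$ is uniformly continuous on bounded sets. Choose $\zeta$ and $\xi$ small, then $L$ large, and then $d_1$. This gives $F(U)\le\epsilon$ and $P(\hat W,\hat\Omega)\ge\psi(\hat W^T\hat W)\ge V(S)-\epsilon$.

Averaging over the method's random bits yields a fixed $O$ for which this holds with probability at least $1-\epsilon$. ∎

### B.2 Finite-Sum Losses

To prove Remark 1, write the polytope $\Delta_t=\{\sum_ic_iOx_{t,i}:c\in\mathcal C_t^{n_t+1}\}$ as $\{w:\langle v_l,w\rangle\le\beta_l\text{ for all }l\}$. Use the loss
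$$f_t(w)=\xi\,\langle u_t-Ox_{t,0},w\rangle_++M\sum_l(\langle v_l,w\rangle-\beta_l)_+ ,$$
which has the required form. Pick $L'>\max\{L,\ \xi\sqrt{S_{tt}}+Q(Q+\sqrt{S_{tt}})\}$. By Hoffman's bound [26], for large $M$ the second term is at least $L'\operatorname{dist}(w,\Delta_t)$.

On $\Delta_t$, the rest of the objective of an allowed call has subgradients of length below $L'$. The answer therefore lies in $\Delta_t$, and its coefficients minimize
$$\frac1{2\tau}\Big\|y-\sum_ic_iOx_{t,i}\Big\|^2+\xi\sum_{i\ge1}c_i\|x_{t,i}\|^2 .$$
As in Lemma 8, we may restrict $c$ to $\mathcal C_t^k$ if $Q\langle Ox_{t,i},y\rangle<\xi\|x_{t,i}\|^2$ for all nonzero $x_{t,i}$ with $i\ge k$. The proof in B.1 now applies, with (F2) used on the query points $y$ and with $\beta=(V(S)-\psi(0))/L$. ∎

## C The Upper Bound

The first lemma turns the value of the game into one inequality per round.

**Lemma 9.** *Given $S$ and $\epsilon$, there are finitely many pairs $(C^j,\Omega_j)$, a probability vector $(\pi_j)$, a symmetric $\Gamma$ and positive diagonal matrices $D_h$ with the following properties.*

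1. *Each $C^j$ strictly decreases in entry $t$ whenever node $t$ is active.*
2. *With $\chi_0=\sum_j\pi_j\chi(\Omega_j)$, we have $\chi_0+\langle\Gamma,S\rangle<V(S)+\epsilon$.*
3. *Let $q_h(a,b)=\sum_j\pi_j(C^j_{h-1}a+C^j_hb)^TK(\Omega_j)(C^j_{h-1}a+C^j_hb)$. For all $h$ and all $a,b\in\mathbb R^m$, not both zero,*
$$(a+b)^T\Gamma(a+b)-q_h(a,b)-2a^TD_hb>0. \tag{4}$$

*Proof.* For each $G\in\mathcal G(S)$, some profile $C$ and some $\Omega$ satisfy
$$\langle K(\Omega),T(G,C)\rangle+\chi(\Omega)<V(S)+\epsilon .$$
A small perturbation of $C$ gives property 1. The inequality is open in $G$, so finitely many pairs cover $\mathcal G(S)$. It is also affine in $G$. The minimax theorem therefore gives $\pi$ with
$$\chi_0+\max_{G\in\mathcal G(S)}\sum_h\langle q_h,G_h\rangle<V(S)+\epsilon,$$
where we identify $q_h$ with its $2m\times2m$ matrix.

This maximum is the semidefinite dual of minimizing $\langle\Gamma,S\rangle$ over $\Gamma$ and diagonal $D_h$, subject to the non-strict form of (4). That problem is strictly feasible: for $\Gamma=D_h=MI$, the left side of (4) is $M(\|a\|^2+\|b\|^2)-q_h(a,b)$. So the two values agree, and strictly feasible points approach them. This gives properties 2 and 3. Taking $b=-a$ in (4) shows that $D_h\succ0$. ∎

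In Algorithm 1, set $D_t^h=(D_h)_{tt}$ and $\lambda_t^h=\sum_j\pi_j(C^j_{h-1}-C^j_h)_{tt}$. The next lemma supplies the points $y_t^h$.

**Lemma 10.** *Each $y_t^h$ can be chosen as a fixed linear combination of the responses from rounds before $h$ so that, for arbitrary vectors $w_t^h$ and arbitrary $U$,*
$$\Phi:=\langle\Gamma,U^TU\rangle-\sum_j\pi_j\langle K(\Omega_j),\bar W_j^T\bar W_j\rangle-2\sum_h\sum_{t\in\mathcal N_h}D_t^h\langle w_t^h-y_t^h,\,u_t-w_t^h\rangle\ \ge\ 0 .$$

*Proof.* Since $\Phi$ is a sum over the $d$ coordinates, we may take $d=1$.

Let $h_{t,i}$ be the round of node $t$'s $i$-th response, and call that response $w_{t,i}$. Write $y_{t,i}$ and $D_{t,i}$ similarly. Set $w_{t,0}=0$ and $w_{t,n_t+1}=u_t$. We use as variables the increments $x_{t,i}=w_{t,i+1}-w_{t,i}$ for $0\le i\le n_t$. Then $u_t=\sum_ix_{t,i}$. By summation by parts, entry $t$ of $\bar W_j$ is $\sum_ic^j_{t,i}x_{t,i}$.

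Let $\Phi_0$ be the quadratic form in these variables obtained by setting every $y_t^h$ to zero. Give $x_{t,i}$ the interval $[h_{t,i},h_{t,i+1}]$, where $h_{t,0}=1$ and $h_{t,n_t+1}=H$.

Fix $h$, and set to zero all variables whose intervals miss $h$. The remaining variables are $a_t=x_{t,n_t(h-1)}$ for every $t$, and $b_t=x_{t,n_t(h)}$ for $t\in\mathcal N_h$. Put $b_t=0$ for $t\notin\mathcal N_h$. Then:

- $u=a+b$ and $\bar W_j^T=C^j_{h-1}a+C^j_hb$;
- responses before round $h$ equal $0$, and responses after round $h$ equal $u_t$, so neither kind contributes to the last sum;
- a response in round $h$ has $w_t^h=a_t$ and $u_t-w_t^h=b_t$.

So the restriction of $\Phi_0$ is the left side of (4), and it is positive definite.

By (F1), there are coefficients $N$ such that
$$\Phi_0+2\sum_{t,i}z_{t,i}x_{t,i}\ge0,\qquad z_{t,i}=\sum_{(s,l):\ h_{s,l+1}<h_{t,i}}N_{(s,l),(t,i)}\,x_{s,l}.$$
We have $z_{t,0}=0$, since $h_{t,0}=1$. Every $x_{s,l}$ appearing in $z_{t,i}$ has $l<n_s$, since $h_{s,l+1}<H$. It is therefore known at the end of round $h_{s,l+1}$, which precedes round $h_{t,i}$.

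The server can thus send $y_{t,i}=(z_{t,i}-z_{t,i-1})/D_{t,i}$. With this choice,
$$\Phi-\Phi_0=2\sum_t\sum_{i\ge1}D_{t,i}\,y_{t,i}\sum_{l\ge i}x_{t,l}=2\sum_{t,l}z_{t,l}\,x_{t,l}.$$
Hence $\Phi\ge0$. ∎

### C.1 Proof of Theorem 2

Convexity of the losses gives $P(\bar W_j,\Omega_j)\le\hat P_j$. Optimality of $w_t^h$ gives
$$\lambda_t^h\big(f_t(w_t^h)-f_t(u_t)\big)\le2D_t^h\langle w_t^h-y_t^h,\,u_t-w_t^h\rangle .$$
Sum this over all responses, and use $\sum_h\lambda_t^h=1$. We obtain
$$\sum_j\pi_j\hat P_j\le F(U)+\chi_0+\langle\Gamma,U^TU\rangle-\Phi .$$
Lemmas 9 and 10 complete the proof. ∎

### C.2 Proof of Corollary 3

Both lower bounds follow from Theorem 1 as $\epsilon\to0$, since the hard instances have $P\ge\psi(0)$ and $P(U)\le\psi(S)+\epsilon$.

For the upper bound in (a), let $e$ be the claimed value. For each $S\in\mathcal S$, Theorem 2 gives a run with $\chi_0+\langle\Gamma,S'\rangle<\psi(S')+e+\epsilon$ at $S'=S$. By continuity this holds for all $S'$ near $S$. Finitely many such neighborhoods cover $\mathcal S$. Perform the corresponding runs in parallel, and return the candidate with the least $\hat P_j$ among all of them.

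For (b), let $\rho'=\sup_{S\ne0}V(S)/\psi(S)$, so that $\rho'\ge1$. In the same way, cover the matrices of trace one by finitely many sets $\{S':\langle\Gamma,S'\rangle<(\rho'+\epsilon)\psi(S')\}$. Both sides are homogeneous in $S'$, and $F\ge0$. So the best candidate has objective at most $F(U)+(\rho'+\epsilon)\psi(U^TU)\le(\rho'+\epsilon)P(U)$ for every $U$. ∎

## D Evaluating the Game

We work with the rotating schedule, which includes the reliable one as the case $g=1$, $n=H$. Index the levels by the sweep $i\in[n]$ and the active group $l\in[g]$. Let $l(t)$ be the group of node $t$, and let $J$ be the $g\times m$ incidence matrix of the groups. Let $E$ be the $g\times g$ matrix with $E_{ll'}=\operatorname{sign}(l'-l)$, and let $P_k=I-\mathbf{11}^T/k$.

Given a chain, let $Z$ be the matrix obtained by stacking the $A_h+B_h$. Let $\tilde Z$ be the stacked matrix whose column $t$ at level $h=(i,l)$ is $a_t^h-b_t^h$ if $l(t)=l$, and $E_{l,l(t)}(a_t^h+b_t^h)$ otherwise. Within each level, corresponding columns of $Z$ and $\tilde Z$ have equal lengths.

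Given also a profile, let $W$ stack the matrices $A_hC_{h-1}+B_hC_h$, so that $T=W^TW$. Put $\mu_{t,i}=(c_{t,i-1}+c_{t,i})/2$ and $\delta_{t,i}=(c_{t,i-1}-c_{t,i})/2$. On the levels of sweep $i$,
$$w_t=\mu_{t,i}\,z_t+\delta_{t,i}\,\tilde z_t . \tag{5}$$

Two lemmas provide a good profile and a good chain.

**Lemma 11.** *Let $\chi=0$ and $0<\theta\le\pi/4n$. There is a profile with the following property. For every chain for $S$, there are two further chains, with stacked matrices $Z_1$ and $Z_2$, such that*
$$\sin(2n\theta)\,W=\cos\theta\,Z_1+\sin\theta\,\tilde Z_2,\qquad\psi(Z_1^TZ_1)+\psi(Z_2^TZ_2)\le\psi(S).$$
*Consequently, if $\|W\|=\psi(W^TW)^{1/2}$ is a norm and $\|\tilde Z\|\le\Lambda\|Z\|$ for all chains, then*
$$\psi(T)\le\frac{1+(\Lambda^2-1)\sin^2\theta}{\sin^2(2n\theta)}\,\psi(S). \tag{6}$$

*Proof.* Take $c_{t,i}=\sin(2(n-i)\theta)/\sin(2n\theta)$, and let $\phi_i=(2n-2i+1)\theta$. Then
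$$\sin(2n\theta)\,\mu_{t,i}=\sin\phi_i\cos\theta,\qquad\sin(2n\theta)\,\delta_{t,i}=\cos\phi_i\sin\theta .$$
Form the two chains by multiplying the levels of sweep $i$ by $\sin\phi_i$ and by $\cos\phi_i$, respectively. The identity follows from (5).

The two Gram matrices add up to $S$. Since $\psi$ is an infimum of linear functions, it is superadditive, which gives the inequality. The bound (6) follows from the triangle and Cauchy–Schwarz inequalities. ∎

**Lemma 12.** *Let $S_0\succeq0$, and let $X$ and $Y$ have corresponding columns of equal length. There is a chain for $S_0+X^TX$ such that every profile satisfies*
$$T\succeq S_0+\frac1{4gn^2}\Big[(J^TJ)\circ(Y^TY)+(J^TE^TP_gEJ)\circ(X^TX)\Big],$$
*where $\circ$ is the entrywise product. For $g=1$ this reads $T\succeq S_0+Y^TY/4H^2$.*

*Proof.* At every level take $a_t^h+b_t^h=(x_t,0)/\sqrt H$. For active nodes take $a_t^h-b_t^h=(0,y_t)/\sqrt H$, and for the others take $b_t^h=0$. Append the rows of $S_0^{1/2}$ to $A_1$, and zero rows to $B_1$. This is a chain for $S_0+X^TX$, and the appended rows contribute $S_0$ to $T$.

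On the remaining rows of $W$, add up the $n$ sweeps and divide by $\sqrt n$. By (5) and $\sum_i\delta_{t,i}=1/2$, column $t$ at position $l$ becomes
$$\frac1{n\sqrt g}\Big(\big(\textstyle\sum_i\mu_{t,i}+\tfrac12E_{l,l(t)}\big)\,x_t,\ \ \tfrac12J_{lt}\,y_t\Big).$$
Next, subtract from the first components their mean over $l$. This removes the terms in $\mu_{t,i}$. Both operations multiply $W$ on the left by a contraction, so they can only decrease its Gram matrix. The resulting Gram matrix is the second term of the claim. ∎

### D.1 Proof of Theorem 4

The upper bound is (6). For the lower bound, Lemma 12 with $S_0=0$ gives $V(X^TX)\ge\|Y\|^2/4H^2$. ∎

### D.2 Proof of Theorem 5

For the trace norm, $\|Y\|_*\le\sqrt m\|Y\|_F$ and $\|Z\|_F\le\|Z\|_*$, so $\Lambda^2\le m$. For clusters,
$$\frac{\operatorname{tr}S}{1+\eta}\le\psi(S)\le\frac{\operatorname{tr}S}{\eta+1/r},$$
where the right side comes from $\Omega=I/r$. Thus $\Lambda^2\le r$. Theorem 4 gives both upper bounds.

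For the lower bounds, let $\Pi$ be block diagonal with $k$ blocks $\mathbf{11}^T/r$. Let $V_*$ be the value of the game for $\psi_*(T)=(\operatorname{tr}T^{1/2})^2$. We will show that
$$V_*(\Pi)\ge k^2\rho_H(r). \tag{7}$$
For $k=1$ we have $\psi_*(\Pi)=1$, so (7) proves the first claim. For clusters, Cauchy–Schwarz gives $\psi\ge\psi_*/(k+m\eta)$, and $\Omega=\Pi$ gives $\psi(\Pi)\le k/(1+\eta)$. So (7) proves the second claim too.

**Reduction to a scalar profile.** For $h\in[H]$ and $\beta\in[0,1]$, consider the chain that vanishes outside level $h$ and has
$$A_h+B_h=\begin{bmatrix}\Pi\\0\end{bmatrix},\qquad A_h-B_h=\begin{bmatrix}\beta\Pi\\ \sqrt{\tfrac{1-\beta^2}{r-1}}\,(I-\Pi)\end{bmatrix}.$$
All columns have squared length $1/r$, so this is a chain for $\Pi$. Let $\mathcal G_0\subseteq\mathcal G(\Pi)$ be the convex hull of these chains.

For $G\in\mathcal G_0$, the function $\psi_*(T)=\|W\|_*^2$ is convex in the profile. It is also invariant under the permutations that preserve $\Pi$, and these act transitively on the nodes. Its minimum is therefore attained at a scalar profile $C_h=c_hI$. The function is concave in $G$, so the minimax theorem gives one scalar profile with
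$$\max_{G\in\mathcal G_0}\psi_*(T)\le V_*(\Pi).$$

For this profile, $T=x\Pi+x'(I-\Pi)/(r-1)$. Here $(x,x')$ ranges over the convex hull of the points
$$\big((\mu_h+\beta\delta_h)^2,\ \delta_h^2(1-\beta^2)\big),\qquad\mu_h=\tfrac{c_{h-1}+c_h}2,\quad\delta_h=\tfrac{c_{h-1}-c_h}2 .$$
Moreover $\psi_*(T)=k^2\Psi(x,x')$, where $\Psi(x,x')=(\sqrt x+\sqrt{(r-1)x'})^2$.

Let $\Psi^*$ be the maximum of $\Psi$ on the hull, attained at $(x_*,x'_*)$. The hull contains a point with both coordinates positive, and the square root has infinite slope at zero. Hence $x_*,x_*'>0$.

With $\tau=\sqrt{x'_*/((r-1)x_*)}$, the gradient of $\Psi$ at this point is $(1+(r-1)\tau)(1,1/\tau)$. First-order optimality and homogeneity give, for all $h$ and $\beta$,
$$(\mu_h+\beta\delta_h)^2+\frac{\delta_h^2(1-\beta^2)}\tau\ \le\ \frac{\Psi^*}{1+(r-1)\tau}=:R_0^2 . \tag{8}$$
Taking $h=1$ and $\beta=1$ shows that $R_0\ge1$.

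**The angle argument.** Fix $R>R_0$. For a given $h$, write $c_{h-1}=R\sin(\phi+\nu_h)$ and $c_h=R\sin(\phi-\nu_h)$, where $0\le\nu_h\le\phi$ and $\phi+\nu_h<\pi/2$. Then $\mu_h=R\sin\phi\cos\nu_h$ and $\delta_h=R\cos\phi\sin\nu_h$.

Choose $\beta=\tan\phi\tan\nu_h<1$, and put $\omega=\sin^2\phi/\cos^2\nu_h<1$. The left side of (8) equals
$$R^2\big[\omega+(1-\omega)\sin^2\nu_h/\tau\big].$$
This is less than $R^2$, so $\sin^2\nu_h<\tau$.

The angles $2\nu_h$ add up to $\arcsin(1/R)$. Hence $\theta=\arcsin(1/R)/2H$ lies in $(0,\pi/4H)$ and satisfies $\sin^2\theta<\tau$. Therefore
$$R^2\big(1+(r-1)\tau\big)\ge\frac{1+(r-1)\sin^2\theta}{\sin^2(2H\theta)}\ge\rho_H(r).$$
Letting $R$ decrease to $R_0$ gives $\Psi^*\ge\rho_H(r)$, which proves (7). ∎

### D.3 Proof of Theorem 6

We use the equality case of Hölder's inequality: for $b\ge0$,
$$\max_{0\le x\le1}\big[(1-x)^{p/2}+b\,x^{p/2}\big]^{2/p}=(1+b^{1+\alpha})^{1/\alpha}. \tag{9}$$

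For every chain, $\|\tilde Z\|_p\le m^{1/p-1/2}\|Z\|_F\le m^{1/(2\alpha)}\|Z\|_p$. Lemma 11 with $\theta=\pi/4H$, together with (F3), gives
$$\|W\|_p^p\le\|Z_1\|_p^p+b\,\|Z_2\|_p^p,\qquad b=(m^{1/(2\alpha)}\sin\theta)^p,$$
where $\|Z_1\|_p^2+\|Z_2\|_p^2\le\psi(S)$. Since $p(1+\alpha)=2\alpha$, we have $b^{1+\alpha}=m\sin^{2\alpha}\theta$. Now (9) gives the upper bound.

For the lower bound, let $u=\mathbf 1/\sqrt m$ and $x\in[0,1]$. Apply Lemma 12 with
$$S_0=(1-x)uu^T,\qquad X=\sqrt x\,u^T,\qquad Y=\sqrt{x/m}\,I . \tag{10}$$
Then $S=uu^T$ and $\psi(S)=1$. By monotonicity of eigenvalues, every profile has
$$\operatorname{tr}T^{p/2}\ge(1-x)^{p/2}+b\,x^{p/2},\qquad b=(m-1)(4mH^2)^{-p/2}.$$
Since $b^{1+\alpha}=(m-1)\big(\tfrac{m-1}{4mH^2}\big)^\alpha\ge(m-1)(8H^2)^{-\alpha}$, the lower bound follows from (9). ∎

### D.4 Proof of Theorem 7

For each complex $\omega$ with $\omega^g=-1$, the vector $v_\omega=(\omega^l)_{l\in[g]}$ is an eigenvector of $E$ with eigenvalue $\varepsilon_\omega=(1+\omega)/(1-\omega)$. These vectors are orthogonal. Hence $E=\frac1g\sum_\omega\varepsilon_\omega v_\omega v_\omega^*$, and
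$$\gamma:=\frac{\|E\|_*}g=\frac1g\sum_{j=1}^g\Big|\cot\frac{(2j-1)\pi}{2g}\Big|=\frac2\pi\ln g+O(1).$$

**Upper bound.** Partition the rows of $Z$ by the active group $l$, and its columns by group, into blocks $Z_{ll'}$. Then $\tilde Z$ is the sum of the matrix with blocks $E_{ll'}Z_{ll'}$ and a block diagonal matrix with blocks $\tilde Z_{ll}$.

The expansion of $E$ writes the first matrix as a combination of copies of $Z$, each multiplied on both sides by diagonal unitaries. The absolute values of the coefficients add up to $\gamma$. Its trace norm is therefore at most $\gamma\|Z\|_*$.

Each $\tilde Z_{ll}$ has $m/g$ columns and the same Frobenius norm as $Z_{ll}$. By (F3),
$$\sum_l\|\tilde Z_{ll}\|_*\le\sqrt{m/g}\,\sum_l\|Z_{ll}\|_*\le\sqrt{m/g}\,\|Z\|_* .$$
So (6) applies to the trace norm with $\Lambda=\gamma+\sqrt{m/g}$ and $\theta=\pi/4n$. The ridge term is covered by $\operatorname{tr}T\le\operatorname{tr}S$. Thus
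$$\rho\le1+\frac{\pi^2(\gamma+\sqrt{m/g})^2}{16n^2}.$$

**Lower bound.** Apply Lemma 12 with the matrices (10). For both $M=I_m$ and $M=P_gEJ$, every profile has
$$T\succeq(1-x)uu^T+\frac{x\,M^TM}{4gmn^2}.$$
The right side is the Gram matrix of the row $\sqrt{1-x}\,u^T$ stacked on a multiple of $M$. Split the column space of this stacked matrix along $u$ and $u^\perp$. Then (F3) gives
$$\operatorname{tr}T^{1/2}\ge\sqrt{1-x}+e\sqrt x,\qquad e=\max_M\frac{\|MP_m\|_*}{2n\sqrt{gm}} .$$

For $M=I_m$ we have $\|MP_m\|_*=m-1$. For the other choice, $JP_m=P_gJ$ and $JJ^T=(m/g)I$, so $\|MP_m\|_*=\sqrt{m/g}\,\|P_gEP_g\|_*$. The difference $E-P_gEP_g$ is a sum of two matrices of rank at most one and norm at most $g$. Hence $\|P_gEP_g\|_*\ge g(\gamma-2)$. For an absolute constant $c>0$, we conclude that
$$e\ge\frac1{2n}\max\Big\{\tfrac12\sqrt{m/g},\ \gamma-2\Big\}\ge\frac{c\,(\sqrt{m/g}+\ln g)}n .$$

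Let $a=\psi(uu^T)=1+\sigma^{-2}\in[1,2]$. For every $x\in[0,1]$ we have shown that
$$V(uu^T)\ge\sigma^{-2}(1-x)+\big(\sqrt{1-x}+e\sqrt x\big)^2 .$$
At $x=e^2/(a^2+e^2)$, the right side equals $(a^3+2ae^2+e^4)/(a^2+e^2)$, which is at least $a+e^2/a$. Therefore $\rho\ge1+e^2/4$. ∎
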